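# Gaussian Fluctuations of Quantile Regression Processes for Regular Series Designs of Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unsmoothed quantile regression process based on $n$ i.i.d. observations and $m$ series terms, where the squared norm of the regressor vector, typically of order $m$, is $O(n^{1-\delta})$ for some $\delta>0$. We show that every linear functional of the process, centered at its truncated mean, has the classical Bahadur representation, and converges weakly whenever its covariance function converges. The response needs a twice differentiable conditional density that is bounded below at the population fit. Heteroscedasticity is otherwise unrestricted, and the model may be misspecified. The design must satisfy a stability condition and a non-lattice condition. We verify both for tensor-product splines, for partial linear models built on them, and for independent bounded continuous regressors. We also identify the leading bias and obtain joint limits for the two components of a partial linear spline model with up to $n^{1-\delta}$ terms.

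**MSC 2020 subject classifications:** Primary 62F12, 62G20, 62G08.
**Keywords and phrases:** Bahadur representation, Determinantal measure, Many regressors, Quantile regression process, Series estimation.

## 1. Introduction

Inference on a conditional distribution requires the joint law of the fitted quantile curves. Linear, nonparametric and partial linear fits all have the form $\mathbf Z(x)^\top\widehat\gamma(\tau)$, where

$$\widehat\gamma(\tau)\in\operatorname*{argmin}_{\gamma\in\mathbb R^m}\sum_{i=1}^n\rho_\tau(Y_i-\mathbf Z_i^\top\gamma),\qquad \rho_\tau(y)=y(\tau-\mathbf 1\{y\le0\}), \tag{1.1}$$

$\mathbf Z_i=\mathbf Z(X_i)$ and $\|\mathbf Z_i\|\le\xi_m$. Usually $\xi_m^2\asymp m$. We ask how large $m$ can be while $\tau\mapsto u^\top\widehat\gamma(\tau)$ still has its classical Gaussian fluctuations.

Chao, Volgushev and Cheng (2017), henceforth CVC, proved weak convergence when $m^3\xi_m^2(\log n)^3=o(n)$. Their result for partial linear models also needs roughly $m^4=o(n)$. For local functionals of univariate splines they need $m^2(\log n)^6=o(n)$. Conditions of this type appear in He and Shao (2000), Belloni et al. (2019) and Jacobson et al. (2026). Up to logarithms, Cattaneo et al. (2024) obtain uniform expansions of the fitted function under $m^2=o(n)$ for multivariate splines, and under $m=o(n)$ when the fit decouples across cells. Chiang and Wu (2026) treat fixed-effects panels with comparable dimensions, where $m\asymp\sqrt n$.

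Least squares needs only about $\xi_m^2\log m=o(n)$ (Belloni et al., 2015). For smooth losses and i.i.d. errors, normality about a suitable center is also known well beyond $\sqrt n$ (Mammen, 1989; Lei et al., 2018). For the check loss there is a specific obstacle. The fit interpolates $m$ observations, and these contribute a term of order $m/n$ to $u^\top\widehat\gamma(\tau)$. Once $m\gg\sqrt n$, this term exceeds the standard error. Bounding it no longer suffices: one must prove that it is nearly non-random. We do so, with the following consequences.

1. **Process convergence in nearly linear dimension.** Under a smooth conditional density and the design conditions (S) and (G) below, $\xi_m^2=O(n^{1-\delta})$ suffices for a Bahadur representation about the truncated mean, uniformly in $\tau$ and in every direction [Theorems 2.1 and 5.1]. This includes functionals estimated at rate $\sqrt n$. Condition (G) cannot simply be dropped [Remark 2.3].

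2. **Partial linear models and multivariate splines.** For tensor-product splines with $m\le n^{1-\delta}$, the two components converge jointly to independent Gaussian processes [Theorem 3.1]. The undersmoothed nonparametric component is centered at the truth, and the parametric component at its truncated mean. This includes the tensor-product extension conjectured in Remark 2.5 of CVC.

3. **The centering.** We compute its leading term [Theorem 5.2]. For linear median regression with conditionally symmetric errors no recentering is needed, so the textbook normal limit holds throughout our range [Corollary 4.1].

We do not provide a feasible bias correction for the whole range, and we assume one more derivative of the density than CVC.

The proof starts from the fact, used computationally by Portnoy and Koenker (1997), that observations far from the fit enter (1.1) only through a linear term. We extract a Gaussian component from that term. The solution then has an explicit density, in the tradition of Koenker and Bassett (1978) and Portnoy (2012); see also Asgari et al. (2025). Under this density the interpolated observations form a perturbed determinantal process. We control it by combining the decomposition of Bauerschmidt and Bodineau (2019) with the spectral gap of Anari et al. (2019), and deduce that the solution is strongly log-concave on the region that matters.

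Section 2 states the general limit theorem, Section 3 treats partial linear models, and Section 4 gives applications. Section 5 contains the Bahadur representation. Proofs are in the appendices.

**Notation.** The pairs $(X_i,Y_i)$ are i.i.d. with a law that may depend on $n$, and $\mathcal T\subset(0,1)$ is a compact interval, possibly a point. We write $\|\cdot\|$ for Euclidean and operator norms, and $c,C$ for positive constants. An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. Its complement holds *with overwhelming probability* (w.o.p.). We write $A\prec a_n$, or $A=O_\prec(a_n)$, if $|A|\le n^\epsilon a_n$ w.o.p. for every $\epsilon>0$. All results hold for every measurable choice of minimizer in (1.1).

## 2. Weak Convergence Results

### 2.1. General Series Estimator

Let $F(y|x)$ and $f(y|x)$ be the conditional distribution function and density. The constants below do not depend on $n$ or $\tau$.

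**(A1)** $\|\mathbf Z\|\le\xi_m$, where $\xi_m^2=O(n^{1-\delta})$ for some $\delta\in(0,1)$. The eigenvalues of $\mathbb E[\mathbf Z\mathbf Z^\top]$ are bounded away from zero and infinity.

**(A2)** $f$ is twice continuously differentiable in $y$, and $f,f',f''$ are bounded.

**(A3)** For each $\tau\in\mathcal T$ there is $\gamma_n(\tau)$ such that $\psi(\tau):=\tau-\mathbf 1\{Y\le\mathbf Z^\top\gamma_n(\tau)\}$ satisfies $\mathbb E[\mathbf Z\psi(\tau)]=0$, and $f_\tau:=f(\mathbf Z^\top\gamma_n(\tau)|X)\ge f_{\min}>0$.

Thus $\gamma_n(\tau)$ is the population regression quantile. Put

$$J_m(\tau)=\mathbb E[f_\tau\mathbf Z\mathbf Z^\top],\qquad \bar\gamma_n(\tau)=\gamma_n(\tau)+\mathbb E\big[(\widehat\gamma(\tau)-\gamma_n(\tau))\mathbf 1\{\|\widehat\gamma(\tau)-\gamma_n(\tau)\|\le1\}\big].$$

The truncation avoids moment conditions on $Y$. The two design conditions are as follows.

**(S)** At least one of the following holds:

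- (S1) $\sup_{x,\tau}\mathbb E|\mathbf Z(x)^\top J_m(\tau)^{-1}\mathbf Z|=O(1)$;
- (S2) $\sup_{\|v\|=1}\mathbb E|v^\top\mathbf Z|^q=O(1)$ for each fixed $q$.

**(G)** There is a subspace $E_n\subset\mathbb R^m$ of bounded dimension with the following property. Fix $c,\epsilon>0$, and let $S$ be the sum of a Poisson$(cn)$ number of independent copies of $\mathbf Z$. Then, on a suitable probability space, w.o.p.,

$$S=S'+n^{1/2-\epsilon}\zeta+S'',\qquad S''\in E_n,\quad\|S''\|\le\sqrt n\log^2n,$$

where $\zeta\sim N(0,I_m)$ is independent of $S'$.

Condition (S1) is the second half of condition (L) in CVC; their band structure is not required. Condition (G) concerns only the covariates. The subspace $E_n$ accommodates an intercept and finitely many discrete regressors.

**Theorem 2.1.** *Assume (A1)–(A3), (S) and (G). Let $u_n$ be unit vectors for which*

$$H(\tau_1,\tau_2)=\lim_{n\to\infty}u_n^\top J_m(\tau_1)^{-1}\mathbb E[\mathbf Z\mathbf Z^\top\psi(\tau_1)\psi(\tau_2)]J_m(\tau_2)^{-1}u_n \tag{2.1}$$

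*exists on $\mathcal T^2$. Then*

$$\sqrt n\,u_n^\top\{\widehat\gamma(\cdot)-\bar\gamma_n(\cdot)\}\rightsquigarrow\mathbb G(\cdot)\quad\text{in }\ell^\infty(\mathcal T),$$

*where $\mathbb G$ is a centered Gaussian process with covariance $H$ and continuous paths.*

### 2.2. Examples

By a *spline design* we mean $\mathbf Z=(V^\top,\mathbf B(W)^\top)^\top$, where:

- $V$ is bounded and has fixed dimension $k\ge0$;
- $W\in[0,1]^d$ has a density bounded away from zero and infinity;
- $\mathbf B$ is the tensor-product B-spline basis of fixed degree at least one, with the same simple equidistant knots in each coordinate, multiplied by $\sqrt m$.

**Proposition 2.2.** *Under (A1)–(A3), conditions (S) and (G) hold in each of these cases:*

*(a) $\mathbf Z=(1,X_1,\dots,X_{m-1})^\top$, where the $X_j$ are independent, centered and uniformly bounded, and each has a density at least $c$ on some interval of length $c$;*

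*(b) $\mathbf Z$ is a spline design.*

In both cases one may take $\xi_m^2\asymp m$, so the growth condition is $m=O(n^{1-\delta})$.

**Remark 2.3.** Let $\mathbf Z/\sqrt m$ indicate one of $m$ equally likely cells, and let $Y$ be standard normal and independent of $\mathbf Z$. All assumptions except (G) hold. For $\tau=1/2$ and $u_n=m^{-1/2}(1,\dots,1)^\top$, the estimator is the average of the cell medians. About half of the cells have an even count, and there the upper and lower medians differ by order $m/n$. So two choices of minimizer differ by order $m/n$. When $m\gg\sqrt n$, choosing between them by the sign of $Y_1$ violates Theorem 2.1 for every deterministic centering.

## 3. Joint Weak Convergence for Partial Linear Models

Consider a fixed distribution whose conditional quantiles are

$$Q(X;\tau)=V^\top\alpha(\tau)+h(W;\tau),\qquad\tau\in\mathcal T,$$

fitted with a spline design. Let $\widehat\alpha$ and $\bar\alpha_n$ be the first $k$ coordinates of $\widehat\gamma$ and $\bar\gamma_n$, and let $\widehat h$ be the fitted spline. Define

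$$c_n=\sup_\tau\inf_\beta\sup_w|h(w;\tau)-\mathbf B(w)^\top\beta|,\qquad f^\circ_\tau=f(Q(X;\tau)|X),$$

$$\widetilde V_\tau=V-\frac{\mathbb E[f^\circ_\tau V|W]}{\mathbb E[f^\circ_\tau|W]},\qquad M_\tau=\mathbb E[f^\circ_\tau\widetilde V_\tau\widetilde V_\tau^\top].$$

**Theorem 3.1.** *Assume (A1), (A2), $f_\tau^\circ\ge c>0$, $m\to\infty$ and $c_n=o(\sqrt{m/n})$. Then (A3) holds for large $n$. Fix $w_0$, and suppose that (2.1) exists for $u_n=(0^\top,\mathbf B(w_0)^\top)^\top/\|\mathbf B(w_0)\|$. Then*

$$\begin{pmatrix}\sqrt n\{\widehat\alpha(\cdot)-\bar\alpha_n(\cdot)\}\\[2pt] \frac{\sqrt n}{\|\mathbf B(w_0)\|}\{\widehat h(w_0;\cdot)-h(w_0;\cdot)\}\end{pmatrix}\rightsquigarrow\begin{pmatrix}\mathbb G_\alpha\\ \mathbb G_h\end{pmatrix}\quad\text{in }\ell^\infty(\mathcal T)^{k+1}.$$

*The limits are independent centered Gaussian processes. The covariance of $\mathbb G_h$ is $H$, and that of $\mathbb G_\alpha$ is*

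$$(\tau_1\wedge\tau_2-\tau_1\tau_2)\,M_{\tau_1}^{-1}\mathbb E[\widetilde V_{\tau_1}\widetilde V_{\tau_2}^\top]M_{\tau_2}^{-1}.$$

No smoothness in $w$ is required of the conditional density or of the regression of $V$ on $W$. If $c_n=O(m^{-s/d})$, an admissible $m$ exists for every $s>0$. Theorem 5.2 describes $\bar\alpha_n-\alpha$, up to an additional error $O(c_n)$.

## 4. Applications of Weak Convergence Results

Symmetry removes the need for recentering, whatever the heteroscedasticity.

**Corollary 4.1** (Median regression). *Let $\mathcal T=\{1/2\}$, and let $Y-Q(X;1/2)$ be symmetric given $X$.*

*(a) Assume (A1)–(A3), (S), (G) and $Q(X;1/2)=\mathbf Z^\top\gamma_n$. For any $u_n\ne0$,*

$$\frac{2\sqrt n\,u_n^\top(\widehat\gamma-\gamma_n)}{(u_n^\top J_m^{-1}\mathbb E[\mathbf Z\mathbf Z^\top]J_m^{-1}u_n)^{1/2}}\rightsquigarrow N(0,1).$$

*(b) In the model of Section 3, assume (A1), (A2), $f^\circ_{1/2}\ge c$, $m\to\infty$ and $c_n=o(n^{-1/2})$. Then $\sqrt n(\widehat\alpha-\alpha)\rightsquigarrow\mathbb G_\alpha(1/2)$.*

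When $c_n=O(m^{-s/d})$, part (b) applies for a suitable $m$ as soon as $s>d/2$.

**Remark 4.2.** In the setting of Theorem 3.1, Theorem 5.2 gives $\sup_\tau\|\widehat\alpha-\alpha\|=o_P(\sqrt{m/n})$. So the fitted quantile curve at $(v_0,w_0)$, centered at the truth, has limit $\mathbb G_h$. The delta-method results in Corollary 4.1 of CVC, for conditional distribution functions and rearranged curves, use only this convergence. They therefore extend to $m=O(n^{1-\delta})$.

## 5. Bahadur Representations

Let $\mathbf U_n(\tau)=n^{-1}J_m(\tau)^{-1}\sum_i\mathbf Z_i\psi_i(\tau)$.

**Theorem 5.1.** *Assume (A1)–(A3), (S) and (G). Uniformly over deterministic unit vectors $u$, w.o.p.,*

$$\sup_{\tau\in\mathcal T}\big|u^\top\{\widehat\gamma(\tau)-\bar\gamma_n(\tau)-\mathbf U_n(\tau)\}\big|\le n^{-1/2-\delta/13}.$$

*Moreover, $\sup_\tau\max_i|\mathbf Z_i^\top\{\widehat\gamma(\tau)-\gamma_n(\tau)\}|\prec\xi_m/\sqrt n$.*

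The bound therefore holds simultaneously for polynomially many contrasts. We have not optimized the exponent.

To describe the centering, put $\Sigma_m=\mathbb E[\mathbf Z\mathbf Z^\top\psi(\tau)^2]$, $f'_\tau=f'(\mathbf Z^\top\gamma_n(\tau)|X)$ and

$$B_m(\tau)=J_m^{-1}\mathbb E\Big[\mathbf Z\Big\{\big(\tfrac12-\tau\big)f_\tau\,\mathbf Z^\top J_m^{-1}\mathbf Z-\tfrac12f'_\tau\,\mathbf Z^\top J_m^{-1}\Sigma_mJ_m^{-1}\mathbf Z\Big\}\Big].$$

Terms of this form occur in the fixed-dimensional expansion of Franguridi et al. (2020).

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, for large $n$ and all $\tau\in\mathcal T$,*

$$\|\bar\gamma_n(\tau)-\gamma_n(\tau)-B_m(\tau)/n\|\le n^{-\delta/13}\big(n^{-1/2}+\xi_m^2/n\big). \tag{5.1}$$

*Under (S1), for each $\epsilon>0$, large $n$ and all unit vectors $u$,*

$$|u^\top\{\bar\gamma_n(\tau)-\gamma_n(\tau)\}|\le n^{-1/2-\delta/13}+n^{\epsilon-1}\xi_m^2\,\mathbb E|u^\top J_m(\tau)^{-1}\mathbf Z|. \tag{5.2}$$

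For example, in a linear model with an intercept and i.i.d. errors,

$$\mathbb E[\mathbf Z]^\top B_m=m\big\{(\tfrac12-\tau)/f_\tau-\tau(1-\tau)f_\tau'/(2f_\tau^3)\big\}.$$

So $\bar\gamma_n$ cannot in general be replaced by $\gamma_n$. When $\xi_m^2=O(\sqrt n)$, it can be replaced by $\gamma_n+B_m/n$.

## APPENDIX A: Proofs for Process Convergence

### A.1. Proof of Theorem 2.1

By Theorem 5.1 it suffices to treat $n^{-1/2}\sum_iw_\tau(X_i)\psi_i(\tau)$, where $w_\tau=u_n^\top J_m(\tau)^{-1}\mathbf Z$.

The implicit function theorem gives $\dot\gamma_n=J_m^{-1}\mathbb E\mathbf Z$. Either part of (S) implies $\mathbb E[(v^\top\mathbf Z)^2|\mathbf Z^\top\dot\gamma_n|]\le C\|v\|^2$, and hence $\|\dot J_m\|\le C$. On an interval $I\ni\tau_1$, the change of $w_\tau\psi(\tau)$ from its value at $\tau_1$ is at most

$$\int_I|\dot w_\tau|\,d\tau+|w_{\tau_1}|\Big(|I|+\mathbf 1\Big\{|Y-\mathbf Z^\top\gamma_n(\tau_1)|\le\int_I|\mathbf Z^\top\dot\gamma_n|\,d\tau\Big\}\Big).$$

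Its second moment is at most $C|I|$. So the $L_2$ bracketing numbers at scale $\epsilon$ are $O(\epsilon^{-2})$, and the envelope is $O(\xi_m)=o(\sqrt n)$. Theorem 2.11.9 of van der Vaart and Wellner (1996) gives asymptotic equicontinuity. The Lindeberg theorem gives the finite-dimensional limits. ∎

### A.2. Proof of Theorem 3.1

Choose $\gamma^\circ=(\alpha,\beta^\circ)$ with $\|\mathbf Z^\top\gamma^\circ-Q\|_\infty\le c_n$, and put $J^\circ=\mathbb E[f^\circ_\tau\mathbf Z\mathbf Z^\top]$. Appendix C shows that the bound (S1) holds for $J^\circ$. The map

$$\Phi(\gamma)=\gamma-(J^\circ)^{-1}\mathbb E[\mathbf Z\{F(\mathbf Z^\top\gamma|X)-\tau\}]$$

therefore satisfies, by Taylor's formula,

$$\|\mathbf Z^\top\{\Phi(\gamma)-\gamma^\circ\}\|_\infty\le C\big(c_n+\|\mathbf Z^\top\gamma-Q\|_\infty^2\big).$$

Brouwer's theorem gives a fixed point $\gamma_n$ with $\|\mathbf Z^\top(\gamma_n-\gamma^\circ)\|_\infty\le Cc_n$. This proves (A3). By (A1), both components of the population fit are within $Cc_n$ of the truth. Proposition 2.2 supplies (S1) and (G).

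We have $\|\mathbf B(w_0)\|\asymp\sqrt m$, and Appendix C gives $\mathbb E|u_n^\top J_m^{-1}\mathbf Z|=O(m^{-1/2})$. By (5.2) and the condition on $c_n$, we may center $\widehat h(w_0;\cdot)$ at $h(w_0;\cdot)$.

Let $V_n$ be the residual of the $f_\tau$-weighted projection of $V$ on the splines. By block inversion, the first $k$ coordinates of $J_m^{-1}\mathbf Z$ are $\mathbb E[f_\tau V_nV_n^\top]^{-1}V_n$. These are uniformly bounded (Appendix C). They converge in $L_2$ to $M_\tau^{-1}\widetilde V_\tau$, since $f_\tau\to f^\circ_\tau$ uniformly and splines approximate every square integrable function of $W$. Also,

$$\mathbb E[\psi(\tau_1)\psi(\tau_2)|X]=\tau_1\wedge\tau_2-\tau_1\tau_2+O(c_n).$$

This identifies the covariance of $\mathbb G_\alpha$ and shows that the cross-covariances are $O(m^{-1/2})$. The argument of Section A.1, applied jointly, completes the proof. ∎

### A.3. Proof of Corollary 4.1

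(a) Reflecting the errors preserves the law of the data, and changes the signs of $\mathbf U_n$ and of every $\widehat\gamma-\gamma_n$. The proof of Theorem 5.1 covers all minimizers at once. Hence $u_n^\top(\bar\gamma_n-\gamma_n)=o(\|u_n\|/\sqrt n)$, and the Lindeberg theorem applies.

(b) Write $Y=\mathbf Z^\top\gamma^\circ+r(X)+\varepsilon$ with $|r|\le c_n$. Let $\chi$ be a fixed smooth function that equals one near zero and is supported where the conditional density of $\varepsilon$ is bounded below. By the second assertion of Theorem 5.1, replacing $r$ by $r\chi(\varepsilon)$ leaves the minimizers unchanged w.o.p., since it moves only responses that stay strictly on the same side of the fit.

The resulting law has squared Hellinger distance $O(c_n^2)$ per observation from the model with $r=0$. Since $nc_n^2\to0$, part (a) and the covariance computed in Section A.2 give the claim. ∎

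## APPENDIX B: Proofs for Bahadur Representations

We use three known inequalities.

**(T1)** Let $\mathcal I$ be a random $m$-set with probabilities proportional to $\det(\mathsf Z_{\mathcal I})^2\prod_{i\in\mathcal I}\omega_i$, where $\mathsf Z_{\mathcal I}$ consists of the indicated rows of a matrix with $m$ columns. For any function $\varphi$ of sets,

$$\operatorname{Var}\varphi(\mathcal I)\le\mathbb E\sum_{i\in\mathcal I}\{\varphi(\mathcal I)-\varphi(\mathcal I\setminus i)\}^2.$$

Indeed, the generating polynomial is real stable, so the down-up walk has spectral gap at least $1/m$ (Anari et al., 2019).

**(T2)** If a density $p$ on a convex set satisfies $-\nabla^2\log p\succeq\lambda I$, then $\operatorname{Var}\varphi\le\lambda^{-1}\mathbb E\|\nabla\varphi\|^2$ (Brascamp and Lieb, 1976). Consequently $\mathbb E|\varphi-\mathbb E\varphi|^q\le C_q\lambda^{-q/2}\mathbb E\|\nabla\varphi\|^q$ for $q\ge2$.

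**(T3)** For a square integrable function $\varphi$ of a Poisson process, $\operatorname{Var}\varphi\le\mathbb E\sum_i(\varphi-\varphi_{-i})^2$, where $\varphi_{-i}$ omits point $i$. This combines the Poisson Poincaré inequality with the Mecke formula (Last and Penrose, 2017).

### B.1. Reduction to a Tilted Problem

Fix $\tau$ and a unit vector $u$; all bounds will be uniform in both. Change coordinates so that $J_m(\tau)=I$. Let the sample size be Poisson with mean $n$. It equals $n$ with probability of order $n^{-1/2}$, so negligible events remain negligible for the original sample. Put

$$\kappa=n^{-\delta/6},\quad\eta=\kappa^2,\quad z_i=\frac{\mathbf Z_i}{\sqrt{\eta n}},\quad b=\sqrt{\frac n\eta}\,(\gamma-\gamma_n),\quad t_i=z_i^\top b.$$

Then $\|z_i\|^2\le\ell:=C\xi_m^2/(\eta n)=O(\kappa^4)$. Set $r=\sqrt{\ell/\eta}=O(\kappa)$.

**Near and far observations.** Let $U_i=F(Y_i|X_i)$ and $\tau_i=F(\mathbf Z_i^\top\gamma_n|X_i)$. By (A2) and (A3), $\tau_i\in[3\tau_0,1-3\tau_0]$ for a constant $\tau_0>0$. Call observation $i$ *near* if $\upsilon_i:=\tau+(U_i-\tau_i)/\eta\in[0,1]$, and *far* otherwise. The near covariates and the far observations are independent Poisson processes. Given both, the near $\upsilon_i$ are independent and uniform.

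Let $\mathsf Z$ be the matrix whose $N$ rows are the near $z_i^\top$. Write $f_i,f_i'$ for $f_\tau,f_\tau'$ at $X_i$, and put $\widehat J=\sum_{\rm near}f_iz_iz_i^\top$. By the matrix Bernstein inequality, $\|\widehat J-I\|\prec\sqrt\ell$, and w.o.p.

$$N\asymp\eta n,\qquad m\le C\ell N,\qquad\|\mathsf Z\|\le C,\qquad\Big\|\sum_{\rm far}z_iz_i^\top\Big\|\le C/\eta.$$

For near $i$ and $|t|\le1$, define

$$G_i(t)=\tau+\eta^{-1}\{F(\mathbf Z_i^\top\gamma_n+\eta t|X_i)-\tau_i\},$$

and extend $G_i$ linearly to a $C^1$ function on $\mathbb R$. Then $G_i'=f_i+O(\eta)$ everywhere, and $|G_i''|+|G_i'''|\le C\eta$ on $(-1,1)$. Fix a small constant $t_0$ so that $G_i(t)\in[\tau/2,(1+\tau)/2]$ for $|t|\le t_0$, whatever the value of $X_i$. Let $\mathcal K=\{b:\max_{\rm near}|t_i|\le t_0\}$.

Let $\mathcal S_i(t)$ be the staircase $\lfloor G_i(t)-\upsilon_i\rfloor+1$, with its jumps filled in. Call $b$ a *solution with tilt* $T$ if

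$$\mathsf Z^\top(s-\tau\mathbf 1)=T\quad\text{for some }s_i\in\mathcal S_i(t_i). \tag{B.1}$$

This is the optimality condition of a coercive, convex, piecewise linear problem. Solutions therefore exist and are monotone in the tilt: $(T-\widetilde T)^\top(b-\widetilde b)\ge0$. With $e_i=s_i-G_i(t_i)$ and $\Delta_i=G_i(t_i)-\tau-f_it_i$,

$$\widehat Jb=T-\mathsf Z^\top(e+\Delta),\qquad|e_i|\le1,\quad|\Delta_i|\le C\eta|t_i|. \tag{B.2}$$

In particular $\|b\|\le C(\|T\|+\sqrt N)$. So $\|b\|\le n$ w.o.p. for all tilts used below, and negligible events can be ignored in expectations.

Put $T^*=\sum_{\rm far}z_i\psi_i(\tau)$. It has mean zero, because $\psi_i(\tau)$ has conditional mean zero for near observations. Wherever $|t_i|<t_0$ for *all* observations, the optimality condition for (1.1) at level $\tau'$ is (B.1) with tilt

$$T^*+(\tau'-\tau)\sum_{\rm all}z_i. \tag{B.3}$$

**The Gaussian model.** Call the observations with $U_i\le\tau_0$ the *reservoir*. They are far, they have $\psi_i=\tau-1$, and their covariates form a Poisson sample of mean size $\tau_0n$. Let $\Xi$ be the Poisson process recording the near covariates and the remaining far observations. Let $T_\Xi$ be the contribution of the latter to $T^*$. By (G), w.o.p.,

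$$T^*=T'+T''+T_\Xi+\kappa^{-1/2}\zeta.$$

Here $T'$, $\zeta\sim N(0,I)$ and the data outside the reservoir are independent. The vector $T''$ lies in a ball of radius $C\eta^{-1/2}\log^2n$ in a fixed subspace of bounded dimension.

Take an $n^{-3}$-net of this ball, of polynomial size. For each net point $T^\circ$, the *Gaussian model* is (B.1) with

$$T=T_0+\kappa^{-1/2}\zeta,\qquad T_0=T'+T^\circ+T_\Xi.$$

Our estimates are uniform in $T^\circ$, so they hold at all net points simultaneously. For one net point, $\|T-T^*\|\le n^{-3}$. Bernstein's inequality for $T^*$ shows that

$$|v^\top T|+|v^\top T_0|\prec\|v\|/\sqrt\eta \tag{B.4}$$

whenever $v$ depends only on the near covariates and on independent randomness. Write $\mathbb E_0$ for expectation given $(T',\Xi)$. Conditional laws in Sections B.2–B.4 include this conditioning, with $(T',\Xi)$ outside a negligible set.

### B.2. The Law of the Solution

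In the Gaussian model the solution is almost surely a unique vertex. Exactly $m$ coordinates of $s$ are non-integer; call their set $\mathcal I$. Let $g_i$ be the fractional part of $G_i(t_i)$.

For fixed $\mathcal I$ and fixed remaining $s_i$, the map $(b,s_{\mathcal I})\mapsto(\upsilon_{\mathcal I},T)$ has Jacobian $\det(\mathsf Z_{\mathcal I})^2\prod_{\mathcal I}G_i'(t_i)$. Integrating out the other $\upsilon_i$ shows that $(b,s)$ has law proportional to

$$\det(\mathsf Z_{\mathcal I})^2\prod_{i\in\mathcal I}G_i'(t_i)\prod_{i\notin\mathcal I}g_i^{\tilde s_i}(1-g_i)^{1-\tilde s_i}\;e^{-\frac\kappa2\|\mathsf Z^\top(s-\tau\mathbf 1)-T_0\|^2}\,ds_{\mathcal I}\,db, \tag{B.5}$$

where $\tilde s_i=s_i-\lfloor G_i(t_i)\rfloor\in[0,1]$. When conditioning on $b$ we identify $s$ with $\tilde s$; the two agree on $\mathcal K$. Put

$$A=\kappa\mathsf Z\mathsf Z^\top,\qquad\theta_i=-\kappa z_i^\top(T-T_0)=-\sqrt\kappa\,z_i^\top\zeta\prec\sqrt{\kappa\ell}.$$

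Given $b$, we have $\theta=\theta^0-As$ for a fixed vector $\theta^0$. The exponential in (B.5) is proportional to $\exp(s^\top\theta^0-s^\top As/2)$.

For $\varphi:[0,1]^N\to\mathbb R$, let $|\nabla_i\varphi|$ be the larger of the two absolute changes caused by setting $s_i$ to $0$ or to $1$.

**Lemma B.1.** *Let $\lambda=2\|A\|=O(\kappa)$. Given $b$, the following hold.*

*(i) $\operatorname{Var}\varphi\le3\,\mathbb E\sum_i|\nabla_i\varphi|^2$, and $x^\top s$ is sub-Gaussian about its mean with variance proxy $3\|x\|^2$.*

*(ii) There is a random vector $\phi$ with $\|\phi-\theta\|_\infty\prec\sqrt\kappa$ such that*

$$P(i\in\mathcal I\,|\,b,\phi)=\omega_iz_i^\top\Big(\sum_j\omega_jz_jz_j^\top\Big)^{-1}z_i,\qquad\omega_i=G_i'(t_i)\frac{\int_0^1e^{\phi_iy-\lambda y^2/2}dy}{1-g_i+g_ie^{\phi_i-\lambda/2}}.$$

*Given $\phi$ and $i\in\mathcal I$, the density of $s_i$ is proportional to $e^{\phi_iy-\lambda y^2/2}$.*

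**Proof.** Put $A'=\lambda I-A\succ0$ and $\phi=\theta^0+A's+A'^{1/2}\zeta'$, with $\zeta'$ an independent standard Gaussian vector. Then $\phi-\theta=\lambda s+A'^{1/2}\zeta'$. Given $\phi$, the exponential in (B.5) becomes the product $\prod_i e^{\phi_is_i-\lambda s_i^2/2}$. So $\mathcal I$ is determinantal with weights $\omega_i$, and the coordinates are independent given $\mathcal I$. The Cauchy–Binet formula gives (ii).

Apply the Efron–Stein inequality given $\mathcal I$, and apply (T1) with Jensen's inequality to the conditional mean given $\mathcal I$. This yields

$$\operatorname{Var}(\varphi|\phi)\le2\,\mathbb E\Big[\sum_i|\nabla_i\varphi|^2\,\Big|\,\phi\Big].$$

In particular $\operatorname{Cov}(s|\phi)\preceq2I$. The negative log-density of $\phi$ has Hessian $A'^{-1}-\operatorname{Cov}(s|\phi)\succeq(\lambda^{-1}-2)I$. Moreover,

$$\|\nabla_\phi\mathbb E[\varphi|\phi]\|^2=\|\operatorname{Cov}(\varphi,s|\phi)\|^2\le2\operatorname{Var}(\varphi|\phi).$$

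The variance bound follows from (T2) and the law of total variance. It holds for every $\theta^0$, so the log-Laplace transform of $x^\top s$ has second derivative at most $3\|x\|^2$. ∎

Given $b$, the event $i\notin\mathcal I$ and the other coordinates, $s_i$ is Bernoulli with mean $\sigma(\vartheta_i)$. Here $\sigma$ is the logistic function and

$$\vartheta_i=\operatorname{logit}g_i+\theta_i+A_{ii}(s_i-\tfrac12), \tag{B.6}$$

which does not depend on $s_i$. Since $\theta_i\prec\sqrt{\kappa\ell}$, Lemma B.1(ii) and Markov's inequality give $P(i\in\mathcal I|b)\le C\ell$ w.o.p. Together with (B.6), this shows

$$\max_i|\mathbb E_0[e_i|b]|\prec\sqrt\ell. \tag{B.7}$$

By Lemma B.1(i), for $x$ determined by the conditioning variables,

$$x^\top e\prec\|x\|+\sqrt\ell\,\|x\|_1,\qquad\|\mathsf Z^\top e\|\prec\sqrt{\ell N}. \tag{B.8}$$

### B.3. Uniform Consistency

**Lemma B.2.** *In the Gaussian model, $\max_{\rm near}|t_i|\prec r$, and $z^\top b\prec r$ for an independent copy $z$ of $z_i$. Also, $\max_{\rm all}|t_i|\prec r$ uniformly over all solutions with tilt within $n^{-2}$ of $T^*$.*

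**Proof.** First consider the independent point. By (B.2), (B.4) and (B.8), $\|b\|\prec r\sqrt N$. Under (S2), this gives $z^\top b\prec r$.

Under (S1), Bernstein's inequality gives $\|\mathsf Zz\|_1\prec1$ and $\max_j\|\mathsf Zz_j\|_1\prec1$. Expand $\widehat J^{-1}$ in powers of $I-\widehat J$. A fixed number of terms leaves an error below $n^{-2}$, and

$$\mathsf Z(I-\widehat J)=\{I-\mathsf Z\mathsf Z^\top\operatorname{diag}(f_i)\}\mathsf Z.$$

It follows that

$$\|\mathsf Z\widehat J^{-1}v\|_1\prec\|\mathsf Zv\|_1+\|v\|/n. \tag{B.9}$$

Now (B.2), (B.4) and (B.8) give $z^\top b\prec r+\eta\max_{\rm near}|t_i|$, both for the independent point and for each near $z_j$. Maximizing over $j$ and absorbing the last term proves $z^\top b\prec r$.

In either case, let $b^\pm$ be the solutions with tilts $T\pm2z$. These Gaussian shifts have likelihood ratios with bounded second moments. Hence $z^\top b^\pm\prec r$.

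Next add $z$ to the sample as an observation, near or far. Let $b^*$ solve the enlarged problem, with the original tilt perturbed by at most $2n^{-2}$. If $z^\top b^*\ge0$, the new coordinate of $s$ is nonnegative. So $b^*$ solves the original problem with tilt $T+az+O(n^{-2})$ for some $a\le1$. Monotonicity against $b^+$ gives $z^\top b^*\le z^\top b^++O(1/n)$. The other sign is symmetric, so $z^\top b^*\prec r$. The Mecke formula and a union bound give both in-sample assertions. ∎

Let $|\tau'-\tau|\le n^{-4}$. By Lemma B.2, w.o.p. all solutions with tilt (B.3) lie strictly inside the region where the two optimality conditions agree. By convexity they are exactly the minimizers of (1.1). A grid in $\tau$ now proves the second assertion of Theorem 5.1, and shows that $\sup_\tau\|\widehat\gamma-\gamma_n\|\le1$ w.o.p.

### B.4. Concentration Given the Design

**Lemma B.3.** *For every $b\in\mathcal K$, we have $P(i\in\mathcal I|b)\le C\ell$. With $\bar s_i=\mathbb E_0[s_i|b]$ and $D=\operatorname{diag}\{\bar s_i(1-\bar s_i)\}$,*

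$$\|\operatorname{Cov}(s|b)-D+DAD\|\le C\kappa^2.$$

**Proof.** On $\mathcal K$, $\theta=\kappa\mathsf ZT_0-A(s-\tau\mathbf 1)$, and the first term is uniformly $o(1)$ by (B.4). We claim that w.o.p., for every $s\in[0,1]^N$,

$$\sum_{i:|\theta_i|\le1}z_iz_i^\top\succeq cI.$$

Under (S1), no index is omitted, because the absolute row sums of $A$ are $O_\prec(\kappa)$. Under (S2), at most $C\kappa^2N$ indices are omitted. The Paley–Zygmund and Vapnik–Chervonenkis inequalities, with $m=o(N)$, show that every unit vector $v$ has $|v^\top\mathbf Z_i|\ge c$ at $cN$ or more near points. This proves the claim.

On $\mathcal K$ we always have $\omega_i\le C$, and $\omega_i\ge c$ when $|\phi_i|\le2$. Lemma B.1(ii) gives the inclusion bound.

Define $\hat s_i=\sigma(\vartheta_i)$ for $i\notin\mathcal I$, and $\hat s_i=s_i$ otherwise. Then $\mathbb E[\hat s_i|b]=\bar s_i$. Lemma B.1(i) gives $\operatorname{Var}(\vartheta_i|b)\le3\sum_jA_{ij}^2\le C\ell$. Consequently

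$$d_i:=D_{ii}-\mathbf 1\{i\notin\mathcal I\}\sigma'(\vartheta_i)\quad\text{satisfies}\quad\mathbb E[d_i^2|b]\le C\ell.$$

By (B.6), $\operatorname{Cov}(s-\hat s,s|b)$ is diagonal and equals $D+O(\sqrt\ell)$.

For $\varphi=x^\top(\hat s+DAs)$, Taylor's formula gives

$$|\nabla_j\varphi|\le|x_j|(\mathbf 1\{j\in\mathcal I\}+A_{jj})+\Big|\sum_iA_{ji}d_ix_i\Big|+\sum_iA_{ji}^2|x_i|. \tag{B.10}$$

The symmetric matrix $(A_{ji}^2)$ has row sums $O(\ell)$. So Lemma B.1(i) yields $\operatorname{Var}(\varphi|b)\le C\ell\|x\|^2$. Adding the covariances of $s-\hat s$ and of $\hat s+DAs$ with $s$, we obtain

$$(I+DA)\operatorname{Cov}(s|b)=D+O(\sqrt\ell)$$

in operator norm. Finally, $\|A\|=O(\kappa)$ and $\sqrt\ell=O(\kappa^2)$. ∎

**Lemma B.4.** *The density $p$ of $b$ satisfies $-\nabla^2\log p\succeq(\kappa/3)I$ on $\mathcal K$. For every unit vector $u$ determined by $(T',\Xi)$,*

$$R:=u^\top(b-T)\quad\text{satisfies}\quad R-\mathbb E_0R\prec1.$$

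*For every function $\varphi$ of $s$,*

$$\operatorname{Var}(\varphi\,|\,b\in\mathcal K)\le C\kappa^{-1}\mathbb E_0\Big[\sum_i|\nabla_i\varphi|^2\,\Big|\,b\in\mathcal K\Big]. \tag{B.11}$$

**Proof.** Fix a unit vector $v$ and put $w_i=G_i'(t_i)z_i^\top v/\{g_i(1-g_i)\}$. Differentiate the logarithm of (B.5) in $b$ along $v$, holding $s$ fixed.

The first derivative is $w^\top(s-g)$ plus an additive function of the form $\sum_{i\in\mathcal I}O(|w_i|)$. By Lemmas B.1 and B.3, the latter has conditional variance $O(\ell)$. The second derivative is $-\sum_{i\notin\mathcal I}w_i^2(s_i-g_i)^2+O(\eta)$.

The second derivative of $\log p$ is the conditional variance of the first quantity plus the conditional mean of the second. Put $\varrho^2=\sum_iw_i^2(\bar s_i-g_i)^2$. By Lemma B.3 the two terms $w^\top Dw$ cancel, leaving

$$v^\top\nabla^2\log p\,v=-\kappa\|\mathsf Z^\top Dw\|^2-\varrho^2+O(\kappa^2).$$

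Since $|D_{ii}-g_i(1-g_i)|\le|\bar s_i-g_i|$, we have $\|\mathsf Z^\top Dw-v\|\le C(\kappa+\varrho)$. The last display is therefore at most $-\kappa/3$.

By (B.1), $R=u^\top b-(\mathsf Zu)^\top(s-\tau\mathbf 1)$. Lemma B.1(i) gives $R-\mathbb E_0[R|b]\prec1$. The derivative of $\mathbb E_0[R|b]$ along $v$ is

$$u^\top(v-\mathsf Z^\top Dw)+O(\kappa)=O(\kappa+\varrho).$$

Uniformly in $v$, this is bounded on $\mathcal K$, and it is $O_\prec(\kappa)$ by (B.7). Since $b\in\mathcal K$ w.o.p., the moment bound in (T2) gives $\mathbb E_0[R|b]-\mathbb E_0R\prec\sqrt\kappa$.

Finally, the first derivative above has bounded conditional variance. Hence $\|\nabla_b\mathbb E_0[\varphi|b]\|^2\le C\operatorname{Var}(\varphi|b)$. Now (T2) and Lemma B.1(i) give (B.11). ∎

### B.5. Proof of Theorem 5.1

**Step 1: dependence on the design.** Let $\mu=\mathbb E_0R$ when $\widehat J\succeq I/2$, and $\mu=0$ otherwise. Let $\mu_{-i}$ be its value after deleting point $i$ of $\Xi$. We show that

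$$\sum_{i\in\Xi}(\mu-\mu_{-i})^2\prec\kappa^{-1}. \tag{B.12}$$

Put $a_i=s_i-\tau$ for near points and $a_i=-\psi_i$ for far points, and define

$$L_i=\mathbf 1\{i\notin\mathcal I\}\exp\big(-a_i\theta_i-\kappa a_i^2\|z_i\|^2/2\big).$$

Deleting a far point shifts $T_0$, so $\mu_{-i}-\mu=\operatorname{Cov}_0(L_i,R)$. The covariance matrix of these $L_i$ has entries $\exp(K_{ij})-1$, where $K_{ij}=\kappa a_ia_jz_i^\top z_j$. Schur's bound for entrywise powers of a positive semidefinite matrix shows that its norm is at most $\|K\|\exp(\max_iK_{ii})\le C\kappa/\eta=C/\kappa$. So the far points contribute at most $C\operatorname{Var}_0(R)/\kappa\prec\kappa^{-1}$.

For a near point, multiply (B.5) by $L_i$ and sum over $s_i$. The result is exactly the law of the model without $i$. Therefore

$$\mathbb E_0L_i=1,\qquad\mu_{-i}=\mathbb E_0[L_i(R+a_iu^\top z_i)].$$

In both models, $b\in\mathcal K$ and $|\theta_i|\le1$ w.o.p. For the reduced model this uses the independent-point assertion of Lemma B.2 and the Mecke formula. We may thus replace $e^{-a_i\theta_i}$ by $\chi(a_i\theta_i)$, where $\chi(y)=e^{-y}$ on $[-1,1]$ and $\chi,\chi',\chi''$ are bounded. Calling the result $\widetilde L_i$,

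$$\mu_{-i}-\mu=\operatorname{Cov}_0(\widetilde L_i,R\,|\,b\in\mathcal K)+O(|u^\top z_i|+n^{-2}).$$

The Taylor expansion used in (B.10) gives $\sum_j|\nabla_j(y^\top\widetilde L)|^2\le C\|y\|^2$. By (B.11), the covariance matrix of $\widetilde L$ has norm at most $C/\kappa$. Since $\|\mathsf Zu\|\le C$, this proves (B.12).

**Step 2: concentration of $\mu$.** Condition on $T'$, and let $M$ be a median of $\mu$. Put $\nu=n^\epsilon\kappa^{-1/2}$. As in Boucheron et al. (2013, Section 3.6), apply (T3) to $\min\{(\mu-y)_+,4\nu\}$ for $y\ge M$.

Its variance is at least $8\nu^2P(\mu\ge y+4\nu)$. When the sum in (B.12) is at most $\nu^2$, the sum in (T3) is at most $\nu^2\mathbf 1\{\mu\ge y-\nu\}$. Hence, for every fixed $q$,

$$P(\mu\ge y+4\nu)\le\tfrac18P(\mu\ge y-\nu)+O(n^{-q}).$$

Iterate, and repeat for the lower tail. With Lemma B.4 this gives $R-M\prec\kappa^{-1/2}$.

**Step 3: return to the estimator.** The same bound holds for the tilts $T\pm u$, because their likelihood ratios have bounded second moments. Choose the net point nearest $T''$. For $|\tau'-\tau|\le n^{-4}$, the tilt (B.3) is within $n^{-2}$ of $T$. By monotonicity, every corresponding solution $b^*$ has $u^\top b^*$ between the values for the tilts $T\pm u$, up to $O(1/n)$. Thus

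$$u^\top(b^*-T^*)=M_1+O_\prec(\kappa^{-1/2}),$$

where $M_1$ depends only on the reservoir and its auxiliary randomization.

Repeat the argument with the disjoint reservoir $\{\tau_0<U_i\le2\tau_0\}$. This gives the same statement with a variable $M_2$ independent of $M_1$. Since $M_1-M_2\prec\kappa^{-1/2}$, independence allows us to replace $M_1$ by a median $\bar M$ of $M_2$, which is deterministic.

The near part of the linear term satisfies $\sum_{\rm near}u^\top z_i\psi_i\prec1$. Multiplying by $\sqrt{\eta/n}$, we obtain, uniformly over these $\tau'$ and all minimizers,

$$u^\top\{\widehat\gamma(\tau')-\gamma_n(\tau)-\mathbf U_n(\tau)\}=\sqrt{\eta/n}\,\bar M+O_\prec(n^{-1/2-\delta/12}). \tag{B.13}$$

Within this window, only $O_\prec(1)$ of the indicators in $\mathbf U_n$ change, so $\|\mathbf U_n(\tau')-\mathbf U_n(\tau)\|\prec\xi_m/n$. Return to sample size $n$ and take truncated expectations in (B.13). This identifies $u^\top\gamma_n(\tau)+\sqrt{\eta/n}\,\bar M$ with $u^\top\bar\gamma_n(\tau')$, to the same accuracy. A union bound over an $n^{-4}$-grid finishes the proof. ∎

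### B.6. Proof of Theorem 5.2

We evaluate $\bar M$. Put $x=\mathsf Zu$ and $\hat x=\mathsf Z\widehat J^{-1}u$. By (B.2) and (B.4),

$$\mu=-\hat x^\top\mathbb E_0(e+\Delta)+O_\prec(1). \tag{B.14}$$

Lemma B.1(ii), with $\|\phi\|_\infty\prec\sqrt\kappa$ and $g_i-\tau\prec r$, gives

$$\mathbb E_0[e_i\mathbf 1\{i\in\mathcal I\}]=(\tfrac12-\tau)f_i\|z_i\|^2+O_\prec(\sqrt\kappa\,\ell).$$

By (B.6), $\mathbb E_0[e_i\mathbf 1\{i\notin\mathcal I\}]=\mathbb E_0[g_i(1-g_i)\theta_i]+O_\prec(\kappa\ell)$. To evaluate this, note that

$$g_i(1-g_i)=\tau(1-\tau)+(1-2\tau)f_it_i+O_\prec(r^2),\qquad\mathbb E_0\theta_i=0,\qquad\mathbb E_0[\theta_iz_i^\top T]=-\|z_i\|^2.$$

Lemma B.4 in the direction of $z_i$ gives $\mathbb E_0[\theta_iz_i^\top(b-T)]\prec\sqrt\kappa\,\ell$. Combining these facts,

$$\mathbb E_0e_i=(\tau-\tfrac12)f_i\|z_i\|^2+O_\prec(\sqrt\kappa\,\ell).$$

Taylor's formula gives $\Delta_i=\frac12\eta f_i't_i^2+O_\prec(\sqrt\kappa\,\ell)$. In particular, $\mathbb E_0(e_i+\Delta_i)\prec\ell$.

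Under (S1), (B.9) and Bernstein's inequality give $\|\hat x\|_1\prec1+\sqrt{\eta n}\,\mathbb E|u^\top\mathbf Z|$. At the selected net point, $\mu-\bar M\prec\kappa^{-1/2}$. Thus (B.13) and (B.14) prove (5.2).

For (5.1), equations (B.2) and (B.8) give $\|b-T\|\prec\sqrt{\ell N}$. Also $\|\hat x-x\|\prec\sqrt\ell$. At the selected net point, both $z_i^\top(T-T_0)$ and $z_i^\top(T^*-T_0)$ are $O_\prec(\sqrt{\ell/\kappa})$. In (B.14), replace $\hat x$ by $x$, and replace $t_i$ successively by $z_i^\top T$, $z_i^\top T_0$ and $z_i^\top T^*$. The Cauchy–Schwarz inequality yields

$$\bar M=\sum_{\rm near}x_i\big\{(\tfrac12-\tau)f_i\|z_i\|^2-\tfrac12\eta f_i'(z_i^\top T^*)^2\big\}+O_\prec\big(\kappa^{-1/2}+\sqrt\kappa\,\ell\sqrt{\eta n}\big).$$

The left side is deterministic and the sum has polynomially bounded moments, so we may take expectations. The vector $T^*$ is centered and independent of the near covariates, with covariance $\eta^{-1}\{\Sigma_m+O(\eta)\}$. Multiplication by $\sqrt{\eta/n}$ gives

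$$u^\top(\bar\gamma_n-\gamma_n)=u^\top B_m/n+O_\prec\big(\sqrt\kappa\,(n^{-1/2}+\xi_m^2/n)\big).$$

This deterministic bound is uniform in $u$, which proves (5.1). ∎

## APPENDIX C: Proof of Proposition 2.2

**Condition (S).** In case (a), Hoeffding's inequality gives (S2).

In case (b), take any weight bounded between positive constants. The weighted least squares projection onto the splines is bounded in supremum norm, uniformly in $m$ (Huang, 2003, Theorem A.1). So the residual $V_n$ of $V$ is bounded, and (A1) bounds its Gram matrix below. The projection onto the full design is the sum of the spline projection and the projection onto $V_n$. It is therefore bounded in supremum norm too. By duality this is (S1). The bound holds at $x=(v,w)$ for all bounded $v$, including $v=0$.

**Condition (G).** Say that a random vector *contains* a law $\nu$ if its distribution is within total variation $O(n^{-D})$, for every $D$, of a convolution $\nu*\nu'$. We use two elementary splitting facts.

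- (C1) If a law dominates $c\,\nu*\nu'$, a sum of $q\ge\log^2n$ independent draws from it contains the $\lfloor cq/2\rfloor$-fold convolution of $\nu$. To see this, write the law as a mixture and apply Chernoff's bound.
- (C2) The uniform law on a box of fixed dimension dominates $c\,\nu*\nu'$ whenever $\nu$ is supported on a centered box with a quarter of its side lengths. Take $\nu'$ uniform on the concentric half-size box. One coordinate may be integer-valued.

*Case (a).* Condition on the Poisson count. Apply (C2) in each coordinate, with $\nu$ a truncated $N(0,\log^{-2}n)$ law; the truncation error is negligible. By (C1), the coordinate sums contain independent Gaussians of variance $cn/\log^2n$, independent of the count. Take $E_n$ to be the intercept axis.

*Case (b).* Include the coordinates of $V$ in $E_n$. Their centered sums are $O(\sqrt n\log n)$ w.o.p., so it remains to treat $\mathbf B(W)$. The Poisson process of the $W_i$ has an independent component that is uniform on the cube. Its mean count in each of the $K\asymp m$ knot cells is $\bar n\asymp n/m$.

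Order the cells so that consecutive ones are adjacent. Let $w_j$ be a common vertex of cells $j$ and $j+1$, and let $w_0,w_K$ be vertices of the first and last cells. Rescale cell $j$ to $[0,1]^d$ with $w_j$ at the origin. Its contribution to the sum is a linear function of its count and of the sums of finitely many nonconstant monomials. The coefficient of the count is $\mathbf B(w_j)$.

No nontrivial combination of these monomials is constant. Hence their sums over a sufficiently large fixed number of points define a map that is a submersion somewhere, and have a density bounded below on some ball. Adding one point near the origin preserves this on a smaller concentric ball. So, at unit intensity, the vector of count and monomial sums has a law dominating a constant times a translate of

$$\text{Bernoulli}(1/2)\otimes\text{Uniform(cube)}.$$

Split the points of a cell into $\lceil\log^2n\rceil$ independent batches. By (C1), each batch contains a product of a binomial law and laws of sums of uniforms. This product dominates a constant times the uniform law on a box of side $c\sqrt{\bar n}/\log n$. By (C2) and (C1), the cell contains a discrete Gaussian $D_j$ in the count, and independent Gaussians in the other coordinates, all with scale $\varsigma=\sqrt{\bar n}/\log^2n$.

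Use equivalence of norms on polynomials to split off one continuous Gaussian direction in each cell. The total sum then contains

$$\sum_{j=1}^K\big[D_j\mathbf B(w_j)+c\varsigma\zeta_j\{\mathbf B(w_j)-\mathbf B(w_{j-1})\}+\Gamma_j\big].$$

All variables here are independent, the $\zeta_j$ are standard normal, and $\Gamma_j$ is Gaussian with

$$\operatorname{Var}(u^\top\Gamma_j)\ge c\varsigma^2\sup_{w\in\text{cell }j}|u^\top\{\mathbf B(w)-\mathbf B(w_j)\}|^2.$$

Continuity of $\mathbf B$ ensures that adjacent cells share the value $\mathbf B(w_j)$. Its coefficient, for $1\le j<K$, is $y_j=D_j+c\varsigma(\zeta_j-\zeta_{j+1})$.

We remove the lattice by Poisson summation, as in Micciancio and Regev (2007). Suppose the $D_j$ were continuous $N(0,\varsigma^2)$ variables. Their conditional covariance given $y$ would be a matrix $\Omega\succeq c\varsigma^2\mathcal L$, where $\mathcal L$ is the Dirichlet Laplacian of the path. Apart from a negligible normalization error, the ratio of the two densities of $y$ differs from one by at most

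$$\sum_{q\in\mathbb Z^{K-1}\setminus\{0\}}e^{-2\pi^2q^\top\Omega q}\le\Big(\sum_{l\in\mathbb Z}e^{-c\varsigma^2l^2}\Big)^K-1.$$

This is smaller than every power of $1/n$. So $y$ can be coupled, w.o.p., to a Gaussian vector with covariance at least $\varsigma^2I$.

Include $\mathbf B(w_0)$ and $\mathbf B(w_K)$ in $E_n$, and add and subtract an independent $N(0,\varsigma^2)$ multiple of $\mathbf B(w_K)$. The terms assigned to $E_n$ have norm $O(\sqrt n\log n)$ w.o.p. The remaining Gaussian vector has variance in direction $u$ at least

$$c\varsigma^2\sum_j\sup_{\text{cell }j}(u^\top\mathbf B)^2\ge c\varsigma^2K\,\mathbb E(u^\top\mathbf B)^2\ge\frac{cn\|u\|^2}{\log^4n}.$$

It contains $N(0,n^{1-2\epsilon}I)$, which proves (G). ∎

## References

Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Proc. 51st STOC*.

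Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* 213.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series. *J. Econometrics* 186.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

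Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. *Electron. J. Stat.* 11.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* 31.

Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.

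Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *Ann. Statist.* 40.

Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. *Statist. Sci.* 12.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
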